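# Timely Coordination without a Shared Clock, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely-coordinated response problem, each of several agents must respond once to an external input, and agent $j$ must respond at most $\delta(i,j)$ time units after agent $i$. Gonczarowski characterised the solvable instances when the agents share a clock, and asked what happens when they do not.

In this work, we answer this question up to an absolute constant factor, for deterministic protocols and arbitrary nonnegative, possibly asymmetric, $\delta$. We allow any finite connected network of bidirectional links of arbitrary lengths. We assume that the links have a common relative delay uncertainty $\eta$, and that the clock drift is bounded by some positive $\rho\le\min\{\eta,10^{-6}\}$. We give a polynomial-time test, which tightens the constraints one distance scale at a time and looks for a negative cycle. If $\delta$ is solvable, then a constant multiple of $\delta$ passes the test. If $\delta$ passes the test, then a constant multiple of $\delta$ is solvable. The constants are large, but depend on neither the network, $\delta$, $\eta$ nor $\rho$.

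Among the consequences, we show that the logarithmic cost known from gradient clock synchronization is already incurred by a single response. For symmetric constraints this cost is capped by the message latency, whereas for asymmetric ones it is not.

## 1 Introduction

Agents that share a clock can coordinate an action by agreeing on a time for it. Agents with drifting clocks cannot rely on such an agreement, since it loses accuracy while it is being distributed. They may correct it along the way, but late corrections reach only nearby agents. We study which timing constraints can be met under these conditions.

### 1.1 An Informal Example

**Example 1.1.** A railway operates a row of radio masts. When the control room orders a change of frequency, every mast must switch once, and adjacent masts must switch at nearly the same time. A message between adjacent masts takes between $1-\eta$ and $1$ time units.

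With a satellite time signal, the masts can switch simultaneously. Without it, they can switch upon receiving the order, which keeps adjacent masts within one time unit. The engineers hope for a tolerance of order $\eta$ instead. They know that logical clocks cannot be kept this close along a very long line. However, they need only one switch, and are willing to wait for it as long as necessary.

We show that waiting does not help: the tolerance must grow logarithmically with the length of the line, until it is of the order of a whole message delay. On the other hand, every second pair of adjacent masts can have a tolerance of order $\eta$ if the other pairs make up for it. A real specification would involve a branching network, unequal links, and demands that certain masts switch before others. Our aim is a single criterion for all such specifications.

### 1.2 Overview

Gonczarowski [4] defined the timely-coordinated response problem, generalizing problems of Halpern and Moses [7] and of Ben-Zvi and Moses [1]. With a shared clock, on a finite strongly connected network with finite delivery bounds, an instance is solvable iff its constraint graph has no negative cycle [4, Chapter 9]. Models without a shared clock are left open in [4, Section 11.3]. Gonczarowski and Moses [5] characterise solvability in general contexts by timely common knowledge. That is a fixed point over all runs, and it does not say which networks can support a given $\delta$.

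The closest quantitative results concern clock synchronization. Halpern, Megiddo and Munshi [6] determine the optimal precision of a joint action in the absence of drift. With drift, Fan and Lynch [3] show that the skew between neighbouring logical clocks must grow with the diameter $D$. Lenzen, Locher and Wattenhofer [10] show that the right order is $\log D$. Kuhn and Oshman [8] extend the upper bound to weighted networks, and Lenzen [9] improves it when measurement errors change slowly. These results give particular achievable skew profiles, and lower bounds for clocks that must keep running. We know of no earlier criterion, under drift, that applies to an arbitrary prescribed $\delta$ and is tight up to a constant factor.

After describing the model, we present our test and state the main theorem in Section 4. We prove necessity in Section 5 and sufficiency in Section 6. In Section 7, we evaluate the test on specific networks.

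The main contributions of this work, all for $\delta\ge0$ and for the model of Section 3, are:

1. A polynomial-time criterion for solvability that is tight, on every instance, up to an absolute constant factor (Theorem 4.4).
2. The order of the optimal tolerance between neighbours on every network with unit links, and an explicit constant-factor criterion for unequal symmetric tolerances on a line (Corollaries 7.3 and 7.4).
3. A separation between symmetric and asymmetric constraints, which holds even when, as in [4], only upper bounds on delays are known (Corollary 7.5).

## 2 Notation

We write $I^{\bar2}$ for the set of ordered pairs of distinct elements of $I$. We work with directed multigraphs on $I$ whose edges have real *prices*, and call a directed walk a *route*. The price $w(\omega)$ of a route $\omega$ is the sum of the prices of its edges.

Let the edges of $\omega$ have prices $w_1,\dots,w_n$, and let $x\ge0$. Set
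$$\theta_0\triangleq0,\qquad \theta_m\triangleq\max\{\theta_{m-1}+w_m,\,-x\}.\tag{1}$$
The *price of $\omega$ with floor $-x$* is $w_x(\omega)\triangleq\theta_n$. Unfolding (1) gives
$$w_x(\omega)=\max\Big\{w(\omega),\ \max_{\omega'}w(\omega')-x\Big\},\tag{2}$$
where $\omega'$ ranges over the suffixes of $\omega$, including the empty one.

## 3 A Drifting-Clock Model

### 3.1 Context Parameters

A context $\gamma$ consists of a finite connected undirected graph of *agents* and *links*, a length $\ell>0$ for each link, and two numbers satisfying
$$0<\eta\le1,\qquad 0<\rho\le\min\{\eta,10^{-6}\}.$$
We denote the shortest-path metric by $d$ and its diameter by $D$. Throughout, we set
$$\kappa\triangleq\min\{\eta,10^{-6}\},\qquad \beta\triangleq 2\kappa/\rho\ge2.$$
Thus $\rho\le\kappa\le\eta\le10^6\kappa$.

### 3.2 Protocols and Runs

Time ranges over $\mathbb R$. The environment chooses:

- for each agent, a start-up time and a clock, which has an arbitrary offset and a possibly varying rate in $[1,1+\rho]$;
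- for each message sent over a link of length $\ell$, a positive delay in $[(1-\eta)\ell,\ell]$;
- whether, and when, an external input $\tilde e$ is observed by a designated agent.

For $\eta=1$, only upper bounds on delays are known. A run in which $\tilde e$ occurs is *triggered*.

An agent acts when it observes an event: its start-up, $\tilde e$, a delivery, or a timer that it has set on its own clock. It may then send messages, set timers and respond. Its actions are a deterministic function of its *history*, which lists the events it has observed and their readings on its own clock. We consider protocols for which every choice of the environment determines a run with finitely many events up to any given time.

**Definition 3.1 (Timely-Coordinated Response [4]).** Let $I$ be a set of at least two agents and let $\delta:I^{\bar2}\to[0,\infty]$. A protocol solves $\mathit{TCR}_\gamma\langle\tilde e,I,\delta\rangle$ if the following hold.

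- In every triggered run, each $i\in I$ responds exactly once, and the response times satisfy $t_j\le t_i+\delta(i,j)$ for all $(i,j)\in I^{\bar2}$.
- In every other run, no agent responds.

We fix $\gamma$, $\tilde e$ and $I$, and call $\delta$ *solvable* if such a protocol exists. No deadline is imposed on the responses.

## 4 Eroding the Constraining Function

With a shared clock, every $\delta\ge0$ is solvable. Without one, uncertainty consumes part of each constraint, and it can do so again at each distance scale. The following test keeps account of this. The *span* of an edge from $i$ to $j$ is $d(i,j)$.

**Definition 4.1 (Erosion Test).** Start with the graph on $I$ that has a *plain edge* from $i$ to $j$, of price $\delta(i,j)-\kappa d(i,j)$, whenever $\delta(i,j)<\infty$. Process the pairs $(i,j)\in I^{\bar2}$ in nondecreasing order of $L=d(i,j)$, as follows.

1. Call a route from $i$ to $j$ *admissible* if it consists of plain edges and of previously added shortcuts of span at most $L/\beta$.
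2. Let $\mu$ be the minimum of $w_L(\omega)$ over the admissible routes $\omega$, or $\infty$ if there are none.
3. If $\mu\le L$, add a *shortcut* from $i$ to $j$ of price $\mu-\kappa L$.

The test stops and fails as soon as the graph has a cycle of negative price. If this never happens, then $\delta$ *passes*.

**Remark 4.2.** The update in (1) is monotone, and traversing a nonnegative cycle does not decrease $\theta$. Hence $\mu$ is attained on a simple path, and the Bellman–Ford algorithm computes it. Given $d$, the test takes $O(|I|^5)$ arithmetic operations. Every edge has price at least $-2D$.

**Remark 4.3.** Intuitively, the environment needs time of order $\beta L$ to build up a hidden offset of $\kappa L$ across distance $L$. This is why scales are spaced by $\beta$. The two thresholds $\pm L$ confine the loss to pairs whose responses are too close in time for either agent to hear of the other's response first.

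We are now ready to state our main result.

**Theorem 4.4 (Solvability).** *Let $\gamma$ be a context as in Section 3.1 and let $\delta:I^{\bar2}\to[0,\infty]$.*

1. *If $\delta$ is solvable, then $1000\,\delta$ passes the erosion test.*
2. *If $\delta$ passes the erosion test, then $C\delta$ is solvable, where $C=3\cdot10^{14}$. Moreover, all responses can be made within $O(\beta|I|D)$ time of $\tilde e$.*

The two parts follow from Theorems 5.5 and 6.10. We have not tried to optimize the constants.

## 5 The Shifting Approach

### 5.1 Background

Lundelius and Lynch [12] obtain lower bounds by shifting the timelines of agents without changing their histories. Fan and Lynch [3] and Lenzen et al. [10] repeat such shifts on ever shorter paths, relying on the progress of logical clocks. We borrow the idea of repeating shifts across scales. In our setting there are no logical clocks, and an agent that notices a change in delays may postpone its response arbitrarily. We therefore restore the delays after each shift in a way that the two agents concerned cannot notice in time.

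### 5.2 Calm Runs

Set $\alpha\triangleq1/1000$, and fix a protocol that solves the problem for $\alpha\delta$. The *nominal* clock rate is $1+\rho/2$, and the nominal delay on a link of length $\ell$ is $(1-\eta/2)\ell$. The *deviation* of a message is the absolute difference between its delay and the nominal one.

**Definition 5.1 (Calm Run).** A run is *calm from $s$* if:

- (a) all clock rates are nominal after $s$, and all messages sent at or after $s$ have deviation $0$;
- (b) every message sent at a time $u<s$ and delivered after $s$ has deviation at most $\eta(\ell+s-u)/10$;
- (c) every message has deviation at most $3\eta\ell/10$.

The bound in (b) is at most $\eta\ell/5$. Condition (c) implies that every delay is at least $\ell/5$. A run that is calm from $s$ is calm from every later time.

**Definition 5.2 (Notice).** A triple $(i,j,x)$ *holds with notice $y$* if, for every time $t$ and every run calm from $t-y$ in which $i$ responds by $t$, agent $j$ responds by $t+x$.

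**Claim 5.3.** *If $\delta(i,j)<\infty$, then $\big(i,j,\alpha(\delta(i,j)-\kappa d(i,j))\big)$ holds with notice $0$.*

*Proof.* Given a triggered run satisfying (c), postpone the whole timeline of each agent $v$ by $\eta d(i,v)/10$. Deviations remain at most $4\eta\ell/10$, so we obtain a legal run with the same histories. Correctness in this run gives $t_j+\eta d(i,j)/10\le t_i+\alpha\delta(i,j)$. Finally, $\alpha\kappa\le\eta/10$. ∎

**Lemma 5.4 (Erosion).** *Let $L=d(i,j)>0$ and $|x|\le L/30$. If $(i,j,x)$ holds with notice $L/30$, then $(i,j,x-\alpha\kappa L)$ holds with notice $\beta L/35$.*

*Proof.* Let $r$ be calm from $t-\beta L/35$, and let $i$ respond by $t$ in $r$. Set
$$\xi\triangleq\alpha\kappa L,\qquad Y\triangleq20\xi/\rho=10\alpha\beta L,\qquad s'\triangleq t-L/30,\qquad s\triangleq s'-\xi-Y.$$
As $t-s\le(1/60+11\alpha)\beta L\le\beta L/35$, the run $r$ is calm from $s$.

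*Shifting.* Define
$$\varphi(v)\triangleq\xi\cdot\min\{1,\max\{0,\,3d(i,v)/L-1\}\}.$$
This function is $0$ within distance $L/3$ of $i$, and is $\xi$ within distance $L/3$ of $j$. Let $\psi(u)$ be $0$ for $u\le s$, be $1$ for $u\ge s+Y$, and be linear in between. Obtain $r'$ from $r$ by moving time $u$ on the timeline of each agent $v$, together with its clock reading, to $u+\varphi(v)\psi(u)$.

The modified clock rates are $(1+\rho/2)/(1+\varphi(v)/Y)\in[1,1+\rho]$, and all rates are nominal after $s'$. Each delay changes by at most $\xi$, and also by at most
$$3\xi\ell/L+\xi\ell/Y\le\eta\ell/10.$$
Messages delivered by $s$ are unaffected, and all others had deviation at most $\eta\ell/5$. Thus $r'$ is a legal run with the same histories as $r$, and it satisfies (c).

*Restoring.* Let $r''$ be the run in which the environment behaves as in $r'$, except that all messages sent at or after $s'$ have nominal delay. We claim that $r''$ is calm from $s'$. Only (b) needs checking. A message that was sent at or after $s$ in $r$ now has deviation at most $\eta\ell/10$. A message sent at $u<s$ and delivered after $s'$ has deviation at most
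$$\eta(\ell+s-u)/10+\xi\le\eta(\ell+s'-u)/10,$$
since $\xi=\rho Y/20$.

*Comparing.* Let $k\in\{i,j\}$ and consider the set of agent-time pairs
$$Q\triangleq\{(v,u)\mid u\le t+L/30-d(v,k)/5\}.$$
We claim that $r'$ and $r''$ have the same events in $Q$. An earliest difference would have to be a delivery. Delays in both runs are at least $\ell/5$, so the message was sent earlier from within $Q$, and hence was sent in both runs. If it was sent before $s'$, then it has the same delay in both. Otherwise, both ends of its link are within distance $5\cdot 2L/30=L/3$ of $k$, so $\varphi$ has the same value at both. As the message was sent no earlier than $s+Y$ in $r$, its delay in $r'$ is nominal, as it is in $r''$. This proves the claim.

Since $\varphi(i)=0$, agent $i$ responds by $t$ in $r'$, and therefore in $r''$. By hypothesis, $j$ responds by $t+x$ in $r''$, and therefore in $r'$. Its response time $u$ in $r$ thus satisfies $u+\xi\psi(u)\le t+x$. If $u\ge s+Y$, this says that $u\le t+x-\xi$. Otherwise, $u<s'-\xi\le t+x-\xi$. ∎

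### 5.3 Necessity of the Test

**Theorem 5.5.** *If $\delta/1000$ is solvable, then $\delta$ passes the erosion test.*

*Proof.* We show by induction that for every edge from $i$ to $j$ of price $w$, the triple $(i,j,\alpha w)$ holds. The notice is $0$ for a plain edge, by Claim 5.3, and is $\beta d(i,j)/35$ for a shortcut.

Consider a new shortcut of span $L$. Let $i=p_0,\dots,p_n=j$ be an admissible route attaining $\mu$, and let $\theta_m$ be as in (1), with floor $-L$. All its edges hold with notice $L/35$. Take a run calm from $t-L/30$ in which $i$ responds by $t$. As $\alpha+1/35\le1/30$, this run is calm from $t+\alpha\theta_m-L/35$ for every $m$. By induction on $m$, agent $p_m$ responds by $t+\alpha\theta_m$. Hence $(i,j,\alpha\mu)$ holds with notice $L/30$. Since $|\mu|\le L$, Lemma 5.4 completes the induction step.

A triggered run with nominal rates and delays is calm from every time. Its response times therefore satisfy $t_j-t_i\le\alpha w$ for every edge, so no negative cycle ever appears. ∎

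## 6 The Fixed-Point Approach

### 6.1 Background

The optimal response logic of [4,5] lets an agent respond once it attains timely common knowledge of $\tilde e$. We use a discretized version of this logic. Its safety is immediate, and our task is to show that it ever responds. As in Patt-Shamir and Rajsbaum [13] and Dan, Manohar and Moses [2], we bound the relative timing of events by following messages and timelines.

Assume throughout this section that $\delta$ passes the test. Set
$$M\triangleq100\eta/\kappa,\qquad K\triangleq10^6M,\qquad B\triangleq40\beta,\qquad\varepsilon\triangleq170\kappa,\qquad\lambda\triangleq2500\kappa,$$
and let $\tau$ be $\kappa$ times the length of the shortest link. We solve the problem for $3K\delta$. Note that $3K\le C$ and $\rho B=80\kappa$.

### 6.2 Ticks, Views and Chains

An agent is silent until it first observes $\tilde e$ or receives a message. It then starts a stopwatch on its own clock. At the readings $0,\tau,2\tau,\dots$, it sends its *view* to all its neighbours. The view consists of its name, its previous view, and the messages received since then.

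Until further notice, runs are triggered runs of this protocol, translated so that $\tilde e$ occurs at time $0$. All stopwatches then start during $[0,D]$.

A *tick* is a pair of an agent and a reading in $\tau\mathbb Z$. Negative ticks are obtained by extending the stopwatch backwards, and have the empty view. We write $t_r(p)$ for the time of tick $p$ in run $r$, and $d(p,q)$ for the distance between the agents of $p$ and $q$. Define
$$\Delta_r(p,q)\triangleq t_r(q)-t_r(p),\qquad \partial_r(p,q)\triangleq\max\{M\,d(p,q),\,|\Delta_r(p,q)|\}.$$
Note that $\partial_r$ is a metric. Two runs *agree at* a tick if they have the same view there.

**Claim 6.1.** *If $r$ and $r'$ agree at $q$, and $t_r(p)\le t_r(q)-2d(p,q)$, then they agree at $p$.*

*Proof.* This is trivial if $p$ is negative. Otherwise, follow the view at $p$ along a shortest path. Each hop, including the wait for the recipient's next tick, takes at most $\ell+\tau\le2\ell$. So the view at $q$ contains the view at $p$. ∎

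**Lemma 6.2 (Stability).** *Let $r$ and $r'$ agree at a tick $q'$ of reading at least $5D$. Let $q$ be a tick of the same agent whose reading is larger by $y\ge0$. For every tick $p$,*
$$|\Delta_r(p,q)-\Delta_{r'}(p,q)|\le2\kappa\,\partial_r(p,q)+2\rho y.$$

*Proof.* The time between two ticks of one agent differs between $r$ and $r'$ by at most $\rho$ times its length in $r$. This suffices if $L\triangleq d(p,q)$ is $0$.

Otherwise, let $p_0$ be the last tick of the agent of $p$ with $t_r(p_0)\le t_r(q')-2L$. Then $t_r(p_0)\ge t_r(q')-3L\ge D$, so $p_0$ is nonnegative. Its view travels along a shortest path and reaches a tick $q_0$ no later than $q'$. The view at $q'$ records this sequence of messages, so the same sequence leads from $p_0$ to $q_0$ in $r'$. In both runs, it takes between $(1-\eta)L$ and $(1+\eta)L$.

Now split $\Delta(p,q)$ at $p_0$ and at $q_0$. We have $|\Delta_r(q_0,q)|\le y+3L$ and $|\Delta_r(p,p_0)|\le|\Delta_r(p,q)|+y+3L$. The total difference between the runs is thus at most $8\eta L+\rho|\Delta_r(p,q)|+2\rho y$. Finally, $8\eta\le\kappa M$ and $\rho\le\kappa$. ∎

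**Definition 6.3 (Chain).** A *chain* consists of ticks $z_0,\dots,z_n$ of agents $c_0,\dots,c_n\in I$, and of runs $r_0,\dots,r_{n-1}$, such that:

- for $m<n$, we have $c_m\ne c_{m+1}$ and $\delta(c_m,c_{m+1})<\infty$, and $z_{m+1}$ is the last tick of $c_{m+1}$ that occurs in $r_m$ by time $t_{r_m}(z_m)+3K\delta(c_m,c_{m+1})$;
- for $0<m<n$, the runs $r_{m-1}$ and $r_m$ agree at $z_m$.

The *chain's view at $m$* is the view at $z_m$ in whichever of $r_{m-1},r_m$ exist.

A chain describes how an obligation propagates: if $c_0$ has responded by $z_0$, then $c_n$ must have responded by $z_n$. We aim to show that a chain that starts late enough never reaches a negative tick.

### 6.3 Blocks

Fix a chain. We write $t_r(m)$, $\Delta_r(m,m')$ and $\partial_r(m,m')$ for the corresponding quantities of $z_m$ and $z_{m'}$.

**Definition 6.4 (Horizon and Value).** Let $r$ be any run. Consider the last tick of $c_m$, no later than $z_m$, at which the view in $r$ is the one recorded in the chain's view at $m$. Its time in $r$ is the *horizon* $e_r(m)$. The amount by which its reading falls short of that of $z_m$ is the *lag* $y_r(m)$.

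The run $r$ is *$y$-close* to an interval of indices $P=[a,b]$ if $y_r(m)\le y$ for all $m\in P$. The *value* of $P$ in $r$ is
$$V_r(P)\triangleq\Delta_r(a,b)-\lambda\,|e_r(b)-e_r(a)|.$$

By the triangle inequality, the value of an interval is at least the sum of the values of consecutive parts into which it is cut.

**Definition 6.5 (Block).** Let $a<b$. The *own runs* of $P=[a,b]$ are $r_a,\dots,r_{b-1}$. We call $P$ an *$R$-block* if its $\partial_r$-diameter is at most $R$ for every own run $r$, and all its ticks have readings at least $BR+5D$. It is *straight* if, in addition, $\partial_{r_a}(a,b)\ge R/10$.

The agents of an $R$-block are within distance $R/100$ of each other. As at least two of them are distinct, $\tau\le R/1000$.

**Lemma 6.6.** *Let $P=[a,b]$ be an $R$-block, let $r^\circ$ be an own run of $P$, and let $r$ be $BR$-close to $P$.*

1. *The run $r^\circ$ is $2R$-close to $P$.*
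2. *For all $m,m'\in P$, we have $|\Delta_r(m,m')-\Delta_{r^\circ}(m,m')|\le\varepsilon R$.*
3. *Either $r$ is $4R$-close to $P$, or $|e_r(b)-e_r(a)|\le R/40$.*
4. *$V_r(P)\ge\Delta_{r^\circ}(a,b)-7\lambda R$.*

*Proof.* (1) For $m\in P$, call a tick of $c_m$ *old* if its reading is at least $1.5R$ below that of $z_m$. For $a<l<b$, an old tick occurs in $r_l$ at least $0.4R$ before $z_l$. By Claim 6.1, $r_{l-1}$ and $r_l$ agree at it. So all own runs agree at all old ticks. One of them has the chain's view at $m$, so each has lag at most $1.5R+\tau\le2R$.

(2) Both runs have lag at most $BR$ at $m'$. Lemma 6.2 bounds the difference by $2\kappa R+2\rho BR\le\varepsilon R$.

(3) We first show that for $m,m'\in P$,
$$y_r(m)>2R\ \Longrightarrow\ e_r(m)\ge e_r(m')-R/40.\tag{3}$$
Let $p$ be the tick of $c_m$ that follows the horizon. It is old, and $r$ disagrees at $p$ with the own runs. If (3) failed, we would have $t_r(p)\le e_r(m')-R/50$. Some own run agrees with $r$ at the horizon tick of $m'$. By Claim 6.1, it would agree with $r$ at $p$, a contradiction.

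If the lags at $a$ and at $b$ both exceed $2R$, then (3) gives the second alternative. Otherwise, some $m'\in P$ has $e_r(m')\ge t_r(m')-2R$. For every $m$ with lag above $2R$, (3) and part 2 give $t_r(m)-e_r(m)\le3.1R$. Hence $y_r(m)\le4R$.

(4) In both alternatives, $|e_r(b)-e_r(a)|\le6R$. Now apply part 2 and $\varepsilon\le\lambda$. ∎

**Lemma 6.7 (Decomposition).** *Let $P=[a,b]$ be an $R$-block and let $R'\triangleq R/(10\beta)$. Then $P$ can be cut into consecutive parts of three kinds:*

- *straight $R'$-blocks;*
- *long steps, which are intervals $[m,m+1]$ with $\partial_{r_m}(m,m+1)\ge R'/10$;*
- *stubs, which are $R'$-blocks that need not be straight.*

*There is a long step between any two stubs. If $P$ is straight and has a stub, then it has a long step.*

*Proof.* Suppose that two indices of $P$ are at $\partial$-distance at most $R'$ in one own run. By Lemmas 6.2 and 6.6(1), their distance in any other own run differs from this by at most
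$$2\kappa R'+4\rho R=82\kappa R'\le R'/100.\tag{4}$$

We measure distances by $\partial_{r_a}$. Take as long steps the steps of length at least $R'/8$. By (4), they satisfy the required bound. Consider a maximal stretch of the remaining steps. Starting from its first index, repeatedly cut at the first index whose distance from the previous cut is at least $R'/4$.

If no cut is made, the stretch has diameter at most $R'/2$, and we declare it a stub. Otherwise, consider the remainder after the last cut. If its ends are at least $R'/8$ apart, we keep it as a part. If not, we attach it to the preceding part. Each resulting part has ends at least $R'/8$ apart, and diameter at most $R'/4+3R'/8+R'/4=7R'/8$. By (4), these parts are straight $R'$-blocks, and stubs are $R'$-blocks.

Distinct stretches are separated by long steps. If $P$ consists of a single stub, then its ends are less than $R'/4$ apart, so it is not straight. ∎

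### 6.4 From Chains to Routes

The next lemma is the heart of the proof. It shows that a chain cannot lose time faster than the test allows. Routes are taken in the final graph of the test, and we write $W(\omega)\triangleq K\,w(\omega)$.

The lemma bounds the value of a block in all close runs, since it will be applied to the runs of the enclosing block. Passing to these more distant runs incurs an error at each scale. When the ends of the block are far apart in space, a shortcut pays for this error. When they are far apart in time, the horizon term of $V_r$ absorbs it.

**Lemma 6.8.** *For every $R$-block $P=[a,b]$, there is a route $\omega$ from $c_a$ to $c_b$ such that:*

- *(i) its shortcuts have span at most $R/M$;*
- *(ii) every suffix $\omega'$ of $\omega$ has $W(\omega')\le2R$;*
- *(iii) every run $r$ that is $BR$-close to $P$ has $V_r(P)\ge W(\omega)-8\lambda R$, and has $V_r(P)\ge W(\omega)$ if $P$ is straight.*

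*Proof.* No $R$-block exists for $R<1000\tau$, so we may assume inductively that the lemma holds for $R'=R/(10\beta)$. Decompose $P$ by Lemma 6.7. Assign to each straight part and each stub the route given by the induction hypothesis, and to each long step its plain edge. Let $\omega_0$ be the concatenation of these routes. Its shortcuts have span at most $R'/M$.

*Runs that are $4R$-close.* Let $r$ be such a run. As $4R=BR'$, the induction hypothesis applies to $r$ on every straight part and every stub.

Consider a long step $[m,m+1]$. Write $\delta_m$ and $d_m$ for the constraint and the distance from $c_m$ to $c_{m+1}$, and let $s\triangleq\partial_{r_m}(m,m+1)$. By Definition 6.3,
$$\Delta_{r_m}(m,m+1)\ge3K\delta_m-\tau,\qquad s\le Md_m+3K\delta_m.$$
The step is an $s'$-block for $s'\triangleq\max\{s,R'\}\le\min\{10s,R\}$, and $r$ is $Bs'$-close to it. By Lemma 6.6(4), and as $R'\le10s$,
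$$V_r([m,m+1])-16\lambda R'\ \ge\ 3K\delta_m-\tau-230\lambda s\ \ge\ K(\delta_m-\kappa d_m).$$
The last inequality uses $\delta_m\ge0$, $230\lambda\le2/3$, $\tau\le\kappa d_m$ and $\kappa+230\lambda M\le K\kappa$.

So, comparing values with $W$, each long step has a surplus of at least $16\lambda R'$, each stub has a deficit of at most $8\lambda R'$, and straight parts have no deficit. By Lemma 6.7, any sequence of consecutive parts has a total deficit of at most $8\lambda R'$. If $P$ is straight, then it has at most twice as many stubs as long steps. Hence
$$V_r(P)\ge W(\omega_0)-8\lambda R',\qquad\text{and}\quad V_r(P)\ge W(\omega_0)\ \text{ if $P$ is straight.}\tag{5}$$

All of this applies to the own runs, by Lemma 6.6(1). A suffix of $\omega_0$ consists of a possibly empty suffix of the route of an $R'$-block, followed by the routes of whole parts. The total value of these parts in $r_a$ is at most $R$. The suffix therefore has $W\le2R'+R+8\lambda R'\le2R$. So $\omega_0$ satisfies (i) and (ii).

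Now let $r$ be any $BR$-close run, and write $\Delta\triangleq\Delta_{r_a}(a,b)$.

*Case 1: $P$ is not straight.* By (5) for $r_a$, we have $W(\omega_0)\le\Delta+\lambda R$. Lemma 6.6(4) gives (iii) for $\omega=\omega_0$.

*Case 2: $|\Delta|\ge R/10$.* Again take $\omega=\omega_0$. If $r$ is $4R$-close, then (5) gives (iii). Suppose that it is not.

Let $r^\circ\triangleq r_{b-1}$ if $\Delta>0$, and $r^\circ\triangleq r_a$ if $\Delta<0$. By Lemma 6.6(2), $\Delta^\circ\triangleq\Delta_{r^\circ}(a,b)$ has the sign of $\Delta$, and $|\Delta^\circ|\ge(1/10-\varepsilon)R$. In $r^\circ$, the later of $z_a,z_b$ has lag $0$, and the horizon of the earlier one is no later than that tick itself. The two horizons are thus at least $|\Delta^\circ|$ apart. By (5),
$$W(\omega_0)\le V_{r^\circ}(P)\le\Delta^\circ-\lambda(1/10-\varepsilon)R\le\Delta^\circ-249\kappa R.$$
On the other hand, parts 2 and 3 of Lemma 6.6 give
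$$V_r(P)\ge\Delta^\circ-\varepsilon R-\lambda R/40\ge\Delta^\circ-233\kappa R.$$
This proves (iii).

*Case 3: $P$ is straight and $|\Delta|<R/10$.* Then $L\triangleq d(c_a,c_b)\ge R/(10M)$. As $R'/M\le L/\beta$, the route $\omega_0$ is admissible for $(c_a,c_b)$. Moreover, $KL\ge10^5R$. By (2), (ii) and (5),
$$K\,w_L(\omega_0)\le\max\{\Delta,\ 2R-KL\}=\Delta\le KL.$$
The test therefore added a shortcut $\omega$ from $c_a$ to $c_b$, with
$$W(\omega)\le\Delta-K\kappa L\le\Delta-7\lambda R.$$
This single edge satisfies (i) and (ii), and Lemma 6.6(4) gives (iii). ∎

**Corollary 6.9.** *Let $R\triangleq10K|I|D$ and $H\triangleq2BR$. A chain whose first tick has reading at least $H$ contains no negative tick.*

*Proof.* Suppose otherwise, and let $h_m$ be the reading of $z_m$. Let $b$ be the first index with $h_b<H-R/2$, and let $a$ be the last earlier index with $h_a\ge H$.

In every run, a tick of reading $h\ge0$ occurs between $h/(1+\rho)$ and $h+D$. Also, $z_{m+1}$ occurs in $r_m$ at most $\tau$ before $z_m$. Hence $h_{m+1}\ge h_m/(1+\rho)-2D$ for $a\le m<b$. As $\rho H=160\kappa R$, all readings in $[a,b]$ lie between $H-0.6R$ and $H+0.1R$. In every run, the times of these ticks are within $R/10$ of their readings.

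It follows that $[a,b]$ is a straight $R$-block with $\Delta_{r_a}(a,b)\le-0.3R$. Lemma 6.8, applied to $r_a$, gives a route of price at most $-3|I|D$. But there are no negative cycles, and every edge has price at least $-2D$. So every route has price at least $-2|I|D$, a contradiction. ∎

### 6.5 Sufficiency of the Test

**Theorem 6.10.** *If $\delta\ge0$ passes the erosion test, then $3K\delta$ is solvable, with all responses made within $O(\beta|I|D)$ time of $\tilde e$.*

*Proof.* Call a nonempty view *safe* if no chain that has this view at index $0$ contains a negative tick. Each $i\in I$ responds at its first tick with a safe view. This does not affect the messages.

In an untriggered run, nobody responds. In a triggered run, by Corollary 6.9, every $i\in I$ responds within $D+H+\tau$ of $\tilde e$.

Suppose that $i$ responds at tick $z$ in run $r$, and that $\delta(i,j)<\infty$. Let $z'$ be the last tick of $j$ by time $t_r(z)+3K\delta(i,j)$. Then $z$, $z'$ and $r$ form a chain, so $z'$ is nonnegative. Every chain that starts with the view at $z'$ in $r$ can be appended to this one, so that view is safe as well. Hence $j$ responds no later than $z'$. ∎

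## 7 Results for Specific Networks

In this section, all links have length $1$ and $I$ is the set of all agents. For $L\ge1$, define
$$f(L)\triangleq\min\{1,\ \kappa(1+\log_\beta L)\}=\Theta\!\left(\min\Big\{1,\ \eta\Big(1+\frac{\log L}{\log(2\eta/\rho)}\Big)\Big\}\right).$$
All implied constants are absolute. We write $q\triangleq\lceil\beta\rceil$, so that $\beta\le q\le\beta^2$.

**Claim 7.1.** *Let $T:I\to\mathbb R$ and $x\ge\kappa(2+\log_\beta D)$. If $\delta(i,j)\ge T(j)-T(i)+x\,d(i,j)$ for all $(i,j)\in I^{\bar2}$, then $\delta$ passes.*

*Proof.* Define the reduced price of an edge from $i$ to $j$ by subtracting $T(j)-T(i)$ from its price. By induction, a shortcut of span $L$ has reduced price at least $(x-\kappa(2+\log_\beta L))L$. Indeed, each edge of an admissible route has reduced price at least $x-\kappa(1+\log_\beta L)\ge0$ per unit of span, and the spans add up to at least $L$. So all reduced prices are nonnegative. ∎

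### 7.1 Symmetric Constraints

Give each link $\{i,j\}$ a finite *tolerance* $\delta(i,j)=\delta(j,i)$, and leave all other pairs unconstrained. For a path $J$, let $|J|$ be its number of links and let $x(J)$ be their total tolerance.

**Lemma 7.2.** *If these tolerances pass the test, then $x(J)\ge|J|\,f(|J|)/12$ for every shortest path $J$.*

*Proof.* By induction over the spans, the graph of the test is symmetric and all its prices are nonnegative. Indeed, for nonnegative prices the floor has no effect, so shortcuts come in pairs of equal price, and each pair forms a cycle.

Let $k\triangleq\lfloor\log_q|J|\rfloor$. Let $J_0$ be a subpath of length at least $|J|/2$ that is divisible by $q^k$, and start with the route of plain edges along it. For $h=1,\dots,k$, cut $J_0$ into segments of length $q^h$. On each segment where the current route has price at most $q^h$, replace it by the shortcut. This saves at least $\kappa q^h$.

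The tolerance of each remaining segment exceeds its length, so these segments have total length at most $x(J)$. Counting also the saving on the plain edges, we obtain
$$0\le x(J)-\kappa(k+1)\big(|J_0|-x(J)\big).$$
Hence $x(J)\ge\frac14|J|\min\{1,\kappa(k+1)\}$. Finally, $k+1\ge(1+\log_\beta|J|)/3$. ∎

**Corollary 7.3 (Uniform Tolerance).** *On every network with unit links and diameter $D$, the infimum of the solvable common tolerances for all links is $\Theta(f(D))$.*

*Proof.* By Lemma 7.2, a common tolerance $x$ passes only if $x\ge f(D)/12$. Conversely, let $x\ge3f(D)$. If $f(D)<1$, then Claim 7.1 applies with $T\equiv0$. If $f(D)=1$, then every plain edge has price above $1$, so no shortcut is ever added. Now apply Theorem 4.4. ∎

Logarithmic upper bounds are familiar from gradient clock synchronization [8,10]. The lower bound here concerns a single response that may be postponed arbitrarily.

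**Corollary 7.4 (Unequal Tolerances on a Line).** *There are absolute constants $c_1,c_2>0$ with the following property. Symmetric tolerances on a line of unit links are solvable if $x(J)\ge c_2|J|f(|J|)$ for every segment $J$, and only if $x(J)\ge c_1|J|f(|J|)$ for every segment $J$.*

*Proof.* By Theorem 4.4 and Lemma 7.2, it suffices to show that the test is passed when $x(J)\ge36|J|f(|J|)$ for all $J$.

We show by induction that an edge across a segment $J$ has price at least $x(J')-c|J'|$ for every subsegment $J'\subseteq J$. Here $c=\kappa$ for a plain edge and $c=4f(|J|)$ for a shortcut. Taking $J'$ empty then shows that all prices are nonnegative. The statement is clear for plain edges.

Consider an admissible route across $J$, and let $L=|J|$. Assign each link of $J'$ to the first edge of the route that crosses it. Each edge is assigned a possibly empty segment. So the route has price at least $x(J')-c|J'|$, where $c$ is the largest coefficient of its edges.

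If $f(L)=1$, then $c\le4$. Taking $J'=J$ shows that the price is at least $32L$, so no shortcut is added.

If $f(L)<1$, then $c\le4f(L)-3\kappa$. A shortcut therefore has price at least $x(J')-4f(L)|J'|+\kappa(3|J'|-L)$, which suffices when $|J'|\ge L/3$. Otherwise, $J\setminus J'$ contains a segment of length $l\ge L/3$. As $f(l)\ge f(L)/3$, its tolerance is at least $4Lf(L)$. The bound for $J$ itself then gives a price of at least $x(J)-4Lf(L)\ge x(J')$. ∎

In particular, as stated in Example 1.1, tolerances of $O(\eta)$ on every second link and of $O(f(D))$ on the others are solvable.

### 7.2 Asymmetric Constraints

Every $\delta\ge d$ is solvable, by forwarding $\tilde e$ and responding upon its first receipt. For symmetric $\delta$, this says that it suffices for each cycle of constraints to have total tolerance at least its total length under $d$. For asymmetric $\delta$, no constant multiple of this condition suffices.

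Take the agents $\{0,\dots,N\}^2$, with $N\ge2$, linked horizontally, vertically and diagonally. Each agent must respond no earlier than its diagonal neighbours in the row below, and at most $X$ after the agent directly below it. That is,
$$\delta\big((u,v),(u\pm1,v-1)\big)=0,\qquad\delta\big((u,v),(u,v+1)\big)=X,$$
and all other pairs are unconstrained. Half the edges of any cycle of constraints go up, so its total tolerance is exactly $X/2$ times its length. The rows play the role of rounds of clock synchronization, as the layers do in the construction of Lenzen and Srinivas [11].

**Corollary 7.5.** *The infimum of the values of $X$ for which this instance is solvable is $\Theta(\eta(1+\log_\beta N))$. In particular, it is unbounded in $N$, also for $\eta=1$.*

*Proof.* By Claim 7.1 with $T(u,v)=Xv/2$, the instance passes if $X\ge2\kappa(2+\log_\beta N)$.

Conversely, suppose that it passes. A cycle of four plain edges gives $X\ge2\kappa$. We construct routes $\omega_k$ that move $q^k$ to the right and $q^k-n_k$ down, where $0\le n_k\le q^k$. The route $\omega_k$ is available from every agent at least $q^k$ away from the right and bottom sides. It has price at most $0$, suffixes of price at most $\kappa q^k$, and shortcuts of span at most $q^k$.

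Let $\omega_0$ be a diagonal plain edge, so $n_0=0$. A concatenation of $q$ translates of $\omega_{k-1}$ is admissible for its endpoints, which are at distance $q^k$. By (2), its price with floor $-q^k$ is at most $0$. So there is a shortcut of price at most $-\kappa q^k$ between these endpoints. Let $\omega_k$ be this shortcut, followed by
$$\min\{\lfloor\kappa q^k/X\rfloor,\ q^k-qn_{k-1}\}$$
upward plain edges. Then
$$n_k/q^k\ge\min\{1,\ n_{k-1}/q^{k-1}+\kappa/X-q^{-k}\}.$$
As $n_k/q^k$ is nondecreasing and $\sum_{k\ge1}q^{-k}\le1$, the route $\omega_k$ ends in the row where it starts once $k\ge2X/\kappa$.

If $q^{k+1}\le N$ for such a $k$, the next shortcut joins two agents of the top row and has negative price. Together with its mirror image, it forms a negative cycle. Hence $2X/\kappa>\lfloor\log_qN\rfloor-1$. Combined with $X\ge2\kappa$, this gives $X\ge\kappa(1+\log_\beta N)/7$. Now apply Theorem 4.4. ∎

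## 8 Discussion and Open Questions

### 8.1 A Comparison with the Shared-Clock Model

In both models, the obstruction to solvability is a negative cycle. With a shared clock, the relevant closure of $\delta$ is the shortest-path closure, called the canonical form in [4]. Finite delays then affect only how soon the agents can respond. In our model, shortest paths must be taken again at each scale, and the delays affect whether the agents can respond at all. Theorem 4.4 shows that, up to a constant factor, the two shifts of Section 5 account for every impossibility.

### 8.2 Open Questions and Further Directions

The constants of Theorem 4.4 are far too large for practical use, and it would be interesting to reduce them. Also, while the test is efficient, we give no efficient way to recognize a safe view. Can a protocol with short messages and polynomial local computation meet the same bound?

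Our analysis uses the symmetry of $d$, the common relative uncertainty of the links, and the bound $\rho\le\min\{\eta,10^{-6}\}$. Directed networks, links with unrelated lower and upper delay bounds, and larger drift remain open.

Finally, the proof of Theorem 5.5 does not use $\delta\ge0$, whereas that of Lemma 6.8 does. We do not know whether a similar test captures negative constraints, which demand a positive gap between two responses.
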